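# Counting the Local Minimizers of $L_1$ over $L_2$ Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained $L_1/L_2$ model is known to have finitely many local minimizers. We ask how many it has when the sensing matrix is an $m\times n$ Gaussian matrix, for nonnegative and for arbitrary signals. First, we give an exact formula for the mean number. Second, for $m\ll n$ and $k$ a fixed fraction of $m$, we show that with high probability there are $\binom nk^{1+o(1)}$ local minimizers with $\|x\|_1^2/\|x\|_2^2\le k$. The same law holds for the supports of local minimizers of the unconstrained model, and it holds at sampling rates where $L_1$ minimization recovers the signal exactly. Third, we show that as many disjoint wells trap the alternating direction method of multipliers (ADMM) throughout the parameter range of its convergence theorem.

**Keywords:** sparse recovery · fractional programming · local minimizers · random matrices

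---

Suppose that a sparse signal is to be reconstructed from measurements $b\in\mathbb R^m\setminus\{0\}$ taken with a matrix $A\in\mathbb R^{m\times n}$, where $2\le m<n$. A popular surrogate for the number of nonzero entries is the ratio $R(x)=\|x\|_1/\|x\|_2$, with $R(0)=1$. For $x\ne0$, its square is at most $\|x\|_0$ and is called the effective sparsity of $x$. The ratio is used in the constrained model
$$\min_{x\in\mathcal X}\ R(x)\quad\text{s.t.}\quad Ax=b,\tag{1}$$
and in the unconstrained model
$$\min_{x\in\mathcal X}\ F(x):=\gamma R(x)+\tfrac12\|Ax-b\|_2^2,\tag{2}$$
where $\gamma>0$ and $\mathcal X$ is $\mathbb R^n$ or $\mathbb R^n_+$.

Most of the theory concerns the desirable minimizers. Conditions under which a sparse signal is a local or global minimizer appear in [2, 3, 4], and existence of global minimizers is treated in [1, 5]. Global minimization is strongly NP-hard in the worst case [6], so local methods such as ADMM [1, 7] are used in practice. Their outcome depends on the other local minimizers.

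Tao and Zhang [1] proved that a local minimizer selects linearly independent columns of $A$, and deduced that (1) has finitely many. Bounds on their norms and entries followed in [6]. For generic data, these results allow as many as $\binom nm$ local minimizers, or very few. Stationary points have been counted for other random problems, such as least squares on a sphere [8], but we know of no count for (1) or (2).

In this paper, we ask **how many local minimizers there are, and at which objective values they lie**. Let $A$ be Gaussian, and let $N(k)$ count the local minimizers of (1) with effective sparsity at most $k$. In the usual regime of compressive sensing, the answer is
$$\log N(k)=k\log(n/m)+O\big(m\log\log(n/m)\big).$$
To leading order, there is one local minimizer for every $k$-element set of columns. Our contributions are the following.

1. We compute the mean of $N(k)$ exactly (Theorem 1). For arbitrary signals, the mean total number is exponentially large at every sampling ratio $m/n\in(0,1)$.
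2. We prove matching upper and lower bounds that hold with high probability, for both models and both choices of $\mathcal X$ (Theorems 2 and 3). Almost all local minimizers turn out to have nearly the largest possible ratio, $\sqrt m$.
3. We show that as many disjoint wells trap ADMM (Theorem 4).

Section 1 collects notation and tools. Section 2 treats the mean number of local minimizers and Section 3 the typical number. Section 4 concerns ADMM, and Section 5 concludes.

## 1 Preliminary

We write $\|\cdot\|$ for the Euclidean or operator norm, $a_i$ for the columns of $A$, and $\mathbf 1_S$ for the indicator vector of an index set $S$. A Gaussian vector or matrix has independent $N(0,1)$ entries. Throughout, $A$ is Gaussian, $g$ is a Gaussian vector, $C$ and $c$ are positive absolute constants, and
$$\ell=\log(n/m).$$
We put $[t]=|t|$ if $\mathcal X=\mathbb R^n$, and $[t]=\max(t,0)$ if $\mathcal X=\mathbb R^n_+$.

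By [1, Section 3], if $x$ is a local minimizer of (1) or (2) with $Ax\ne0$, then the columns of $A$ on its support are linearly independent. In particular, $R(x)^2\le\|x\|_0\le m$.

**Definition 1.** For either model, $N(k)$ is the number of distinct supports of local minimizers $x$ with $Ax\neq0$ and $R(x)^2\le k$. We write $N=N(m)$.

In model (1) such a support determines the point, so $N(k)$ counts the local minimizers themselves.

We use the following known results, in which $v\ge0$.

- **(F1)** [11] A $p\times q$ Gaussian matrix has norm at most $\sqrt p+\sqrt q+v$ with probability at least $1-e^{-v^2/2}$.
- **(F2)** [12] Let $B$ be a $p\times n$ Gaussian matrix and $\mathcal W$ a closed set of unit vectors. With probability at least $1-e^{-v^2/2}$, we have $\min_{\mathcal W}\|Bw\|\ge\sqrt{p-1}-\mathbb E\max_{\mathcal W}g^\top w-v$.
- **(F3)** [13] Let $g,g'$ be jointly normal Gaussian vectors with cross-covariance $rI$, $0\le r\le1$. Then $\mathbb P(g\in\mathcal E,\,g'\in\mathcal E)\le\mathbb P(g\in\mathcal E)^{2/(1+r)}$ for every Borel set $\mathcal E$.
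- **(F4)** [14] For every Borel set $\mathcal E$, $\mathbb P(g\in\mathcal E)\,\mathbb P(\operatorname{dist}(g,\mathcal E)\ge v)\le e^{-v^2/4}$.
- **(F5)** [15] A centered normal vector with covariance $\preceq I$ lies in a symmetric convex set with at least the probability that $g$ does.

We also use the binomial bound
$$\sum_j\binom nj(m/n)^j\le e^m.\tag{3}$$

Next, we record the optimality conditions. For $x\neq0$ with support $\Lambda$, put $u=x_\Lambda/\|x\|$ and $\eta=\operatorname{sign}(u)-\|u\|_1u$. Then
$$\eta^\top u=0,\qquad\|\eta\|^2=|\Lambda|-R(x)^2.\tag{4}$$

**Lemma 1.** (i) If $x\ne0$ is a local minimizer of (1) or (2), there is $\lambda\in\mathbb R^m$ with
$$A_\Lambda^\top\lambda=\eta,\qquad[a_i^\top\lambda]\le1\quad(i\notin\Lambda).\tag{5}$$
(ii) If $x$ is feasible for (1), $A_\Lambda$ has independent columns, and (5) holds with strict inequalities, then $x$ is a local minimizer of (1).

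*Proof.* For small $h$,
$$R(x+h)=R(x)+\frac{\eta^\top h_\Lambda+\|h_{\Lambda^c}\|_1}{\|x\|}+O(\|h\|^2).$$
For (2), this gives (5) with $\lambda=\|x\|(b-Ax)/\gamma$. For (1), the numerator is nonnegative on the polyhedral cone of feasible directions, and linear programming duality gives (5).

In (ii), for feasible $h$ the numerator equals $\sum_{i\notin\Lambda}(|h_i|-h_ia_i^\top\lambda)$. This is at least a positive multiple of $\|h_{\Lambda^c}\|_1$. It is therefore at least a positive multiple of $\|h\|$, because $Ah=0$ determines $h_\Lambda$ linearly from $h_{\Lambda^c}$. ∎

## 2 Mean number of local minimizers

This section concerns model (1). The key observation is that the length of the multiplier $\lambda$ has an explicit distribution.

**Theorem 1.** Let $b\ne0$ be fixed. Let $u$ be uniform on the unit sphere of $\mathbb R^m$, and let $W=\max_{i\le n-m}[g_i]$ be independent of $u$. For $\mathcal X=\mathbb R^n$,
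$$\mathbb EN(k)=\binom nm\,\mathbb E\Big[\exp\Big(-\tfrac12\big(m-\|u\|_1^2\big)W^2\Big)\,\mathbb 1\{\|u\|_1^2\le k\}\Big].\tag{6}$$
For $\mathcal X=\mathbb R^n_+$, the same formula holds with an additional factor $2^{-m}$.

*Proof.* Almost surely, any $m$ columns are independent and no $m-1$ columns have $b$ in their span. The candidates are therefore the $\binom nm$ basic solutions $x_\Lambda=A_\Lambda^{-1}b$ with $|\Lambda|=m$.

Fix $\Lambda$ and put $\lambda=A_\Lambda^{-\top}\eta$. The law of $A_\Lambda$ is invariant under right multiplication by orthogonal matrices. Hence $u=x_\Lambda/\|x\|$ is uniform. For the same reason, the conditional law of $\|A_\Lambda^{-\top}\zeta\|$ given $u$ is the same for all $u$ and all unit vectors $\zeta\perp u$.

To identify this law, rotate $b$ onto the last coordinate axis, and let $G$ consist of the first $m-1$ rows of $A_\Lambda$. Its row space is $u^\perp$. Take $\zeta=G^\top(GG^\top)^{-1/2}v$, with $v$ an independent uniform unit vector in $\mathbb R^{m-1}$. Given $A_\Lambda$, the vector $\zeta$ is uniform on the unit sphere of $u^\perp$, and
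$$\|A_\Lambda^{-\top}\zeta\|^2=v^\top(GG^\top)^{-1}v.$$
The reciprocal of the right side is distributed as the squared distance from one row of $G$ to the span of the other $m-2$ rows. This is a $\chi^2_2$ variable. By (4),
$$\mathbb P\big(t\|\lambda\|<1\mid u\big)=\exp\big(-\tfrac12(m-\|u\|_1^2)t^2\big)\qquad(t\ge0).$$

The variables $a_i^\top\lambda/\|\lambda\|$, $i\notin\Lambda$, are independent $N(0,1)$ variables, independent of $A_\Lambda$. By Lemma 1, up to a null event, a feasible basic solution is a local minimizer exactly when $W\|\lambda\|<1$. This proves (6).

For $\mathcal X=\mathbb R^n_+$, feasibility also requires $u>0$. That event has probability $2^{-m}$ and is independent of $\|u\|_1$. ∎

**Corollary 1.** (i) Let $\mathcal X=\mathbb R^n$ and $b=Ax^\natural$, where $x^\natural\ne0$ is fixed and has $s$ nonzero entries. For every $t>0$,
$$\mathbb EN\ge\binom{n-s}m\exp\Big(-\tfrac12\big(1-\tfrac2\pi\big)(m-1)t^2\Big)\,\mathbb P(|g_1|\le t)^{n-m}.\tag{7}$$
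If $m/n\to\delta\in(0,1)$ and $s=o(n)$, then $\mathbb EN\ge(n/m)^{(2/\pi-o(1))m}$.

(ii) If $b$ is fixed and $n\ge Cm$, then $\mathbb EN\le\binom nmC^m\ell^{-(m-1)/2}$ for either $\mathcal X$.

*Proof.* (i) Count only sets $\Lambda$ disjoint from the support of $x^\natural$. Then $A_\Lambda$ is independent of $b$, and $\lambda^\top b=\eta^\top x_\Lambda=0$. Consequently, given $(b,A_\Lambda)$, the vector $A_{\Lambda^c}^\top\lambda$ is centered normal with covariance $\preceq\|\lambda\|^2I$. By (F5), each such $\Lambda$ gives a local minimizer with at least the probability found in Theorem 1.

Restrict that expectation to $W\le t$, and apply Jensen's inequality with $\mathbb E\|u\|_1^2=1+\frac2\pi(m-1)$. This gives (7). For the last claim, choose $e^{-t^2/2}=\delta$, use $\mathbb P(|g_1|\le t)\ge1-\delta$, and apply Stirling's formula.

(ii) We have $\mathbb P(W\le\sqrt\ell)\le\exp\big(-(n-m)\mathbb P(g_1>\sqrt\ell)\big)\le e^{-m\ell}$. The rest of the expectation in (6) is at most $\mathbb P(m-\|u\|_1^2\le Z/\ell)$, where $Z\sim\chi_2^2$ is independent of $u$.

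For $\epsilon\le1$, the event $m-\|u\|_1^2\le\epsilon^2m$ places $u$ within angle $\arcsin\epsilon$ of a sign vector. It thus has probability at most $2^m\epsilon^{m-1}$, and this bound is trivial for $\epsilon>1$. The claim follows from $\mathbb EZ^{(m-1)/2}\le(Cm)^{(m-1)/2}$. ∎

**Remark 1.** For $m=64$, $n=1024$, $s=10$ and $t=2.65$, the right side of (7) exceeds $10^{63}$.

## 3 Typical number of local minimizers

A large mean could be caused by rare matrices, so we now prove bounds that hold with high probability. From here on we assume $n\ge Cm$. Thus $\ell$ exceeds any given absolute constant, and we use this without comment. Put $t_*=(2\ell-5\log\ell)^{1/2}$.

### 3.1 Upper bound

**Lemma 2.** With probability at least $1-e^{-m}$, the following hold:

- (a) $\|Aw\|\le2\sqrt\ell\,(\sqrt m\|w\|+\|w\|_1)$ for every $w$;
- (b) for every $\lambda$, more than $m$ indices satisfy $a_i^\top\lambda\ge t_*\|\lambda\|$;
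- (c) every $r\in\mathbb R^m$ equals $Ah$ for some $h\ge0$ with $\|h\|_1\le\|r\|$;
- (d) $\|A\|^2\ge n/2$.

*Proof.* By (F1) and $\binom nm\le e^{m(\ell+1)}$, except with probability $e^{-3m}$,
$$\|A_J\|\le2\sqrt{m\ell}\quad\text{for all }|J|\le m.\tag{8}$$
Split $w$ into blocks of $m$ entries in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|w\|+\|w\|_1/\sqrt m$, which gives (a).

Let $\mathcal M$ be a $(1/\ell)$-net of the unit sphere with $|\mathcal M|\le(3\ell)^m$, and let $t_1^2=2\ell-4\log\ell$. For $v\in\mathcal M$, the number of indices with $a_i^\top v\ge t_1$ is binomial with mean at least $cm\ell^{3/2}$. By Chernoff's bound, except with probability $e^{-3m}$, it is at least $2m$ for every $v\in\mathcal M$.

If $\lambda$ is a unit vector within $1/\ell$ of $v$, then (8) shows that fewer than $m$ indices have $|a_i^\top(\lambda-v)|>2/\sqrt\ell$. Since $t_1-2/\sqrt\ell\ge t_*$, we obtain (b).

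By (b) and separation, the convex hull of the columns contains the unit ball. This gives (c), a form of the quotient property [17]. Finally, the first row of $A$ has squared norm at least $n/2$, except with probability $e^{-n/16}$. ∎

**Theorem 2.** Let $0\le k\le m$. With probability at least $1-2e^{-m}$,
$$N(k)\le(n/m)^k\,\ell^{5m},$$
simultaneously for both models, both choices of $\mathcal X$, all $b\ne0$ and all $\gamma>0$.

*Proof.* Work on the event of Lemma 2. Let $\Lambda$ be a support counted by $N(k)$, with $j=|\Lambda|\le m$. Lemma 2(b) and (5) give $\|\lambda\|\le1/t_*$. Then (4) gives
$$\|A_\Lambda\|^2\ge t_*^2(j-k).\tag{9}$$
This condition involves only $A$, so it suffices to count the sets that satisfy it.

Fix $\Lambda$ with $j>k$. If (9) holds, some $v\in\mathcal M$ has $\|A_\Lambda^\top v\|^2\ge(1-1/\ell)^2t_*^2(j-k)$. Since $\mathbb E\exp\big(\frac12(1-1/\ell)\chi_j^2\big)=\ell^{j/2}$, the probability of (9) is at most
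$$(3\ell)^m\ell^{m/2}\exp\big(-\tfrac12(1-1/\ell)^3t_*^2(j-k)\big)\le(3e^3)^m\ell^{4m}(m/n)^{j-k}.$$
The last bound holds trivially when $j\le k$.

By (3), the expected number of sets with $j\le m$ satisfying (9) is at most $(3e^4)^m\ell^{4m}(n/m)^k$. Markov's inequality finishes the proof. ∎

### 3.2 Lower bound

We allow the data to contain both a sparse signal and noise.

**Assumption 1.** We have $b=Ax^\natural+\nu$, where $x^\natural$ and $\nu$ are fixed and not both zero, and $\|x^\natural\|_0\le m/\ell$. The oversampling factor is
$$\omega=m/R(x^\natural)^2\ \text{ if }x^\natural\ne0,\qquad\omega=\ell\ \text{ if }x^\natural=0.$$
The level $k$ satisfies $50\,m\log\omega/\ell\le k\le m$.

We always have $\omega\ge\ell$. If $x^\natural$ has $s$ nonzero entries of comparable size and $m\asymp s\log(n/s)$, then $\omega\asymp\ell$.

The construction starts from the fact that $\eta=0$ at a flat vector $\mathbf 1_S$. To first order, moving within $S$ does not change the ratio, while leaving $S$ increases it. We find many flat vectors that nearly fit the data, and show that each is surrounded by a well.

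Let $T$ be the support of $x^\natural$, and put
$$q=\lfloor k-2m/\ell\rfloor,\qquad\rho=m\omega^{-9},\qquad\bar b=\sqrt{qm}\;b/\|b\|.$$
We may assume $m\ge\omega^{21}$, since otherwise the probability bounds in Lemma 4 and Theorems 3 and 4 are vacuous. Then
$$q\ge k-3m/\ell\ge44\,m\log\omega/\ell\ge m/\omega,\qquad q+\rho\le k,\qquad q+|T|\le m-m/\ell.\tag{10}$$

**Lemma 3.** Let $B$ be an $(m-2)\times n$ Gaussian matrix, and fix $J$ with $|J|\le m-m/\ell$. With probability at least $1/2$,
$$\sqrt m\,\|w\|\le\ell^2\big(\|w_{J^c}\|_1+\|Bw\|\big)\quad\text{for all }w.$$

*Proof.* Let $\mathcal W$ be the set of unit vectors with $\|w_{J^c}\|_1\le\sqrt m/\ell^2$. The inequality is immediate for unit vectors outside $\mathcal W$.

As in [9], we soft-threshold $g_{J^c}$ at level $\tau=2\sqrt\ell$. Since $\mathbb E(|g_1|-\tau)_+^2\le e^{-\tau^2/2}$,
$$\mathbb E\max_{\mathcal W}g^\top w\le\sqrt{|J|+ne^{-2\ell}}+\frac{\tau\sqrt m}{\ell^2}\le\sqrt m\Big(1-\frac1{3\ell}\Big).$$
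By (F2) with $v=2$, with probability at least $1/2$ we have $\min_{\mathcal W}\|Bw\|\ge\sqrt m/(3\ell)-3\ge\sqrt m/\ell^2$. ∎

**Definition 2.** Put $\Theta_S(w)=\|w_{S^c}\|_1+\operatorname{dist}(Aw,\mathbb Rb)$. A $q$-element set $S\subseteq T^c$ is *admissible* if
$$\|A\mathbf 1_S-\bar b\|\le2m\omega^{-10},\tag{11}$$
$$\sqrt m\,\|w\|\le\omega^3\,\Theta_S(w)\quad\text{for all }w\perp\mathbf 1_S.\tag{12}$$

The next proof strengthens a weak second moment estimate by concentration, a device due to Frieze [10].

**Lemma 4.** Under Assumption 1, with probability at least $1-16\exp(-m\omega^{-21})$, there are at least $(n/m)^k\omega^{-12m}$ admissible sets.

*Proof.* Let $\hat x=x^\natural/\|x^\natural\|$, with $\hat x=0$ if $x^\natural=0$. We condition on $A\hat x$ throughout, which fixes $b$. Call $S$ *strongly admissible* if (11) and (12) hold with their right sides halved.

*Step 1: one set.* The vector $A\mathbf 1_S/\sqrt q$ is Gaussian. The halved condition (11) asks it to lie in a ball whose center has norm $\sqrt m$ and whose radius is at least $\sqrt m\,\omega^{-10}$. That ball contains a concentric cube of side $2\omega^{-10}$, on which the density is at least $(2\pi)^{-m/2}e^{-2m}$. Its probability $p$, which does not depend on $S$, therefore satisfies
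$$p\ge\omega^{-11m}.$$

For (12), let $P$ have $m-2$ orthonormal rows orthogonal to $b$ and $A\hat x$. Write $w\perp\mathbf 1_S$ as $w=w'+\xi\hat x$, with $w'$ orthogonal to both $\mathbf 1_S$ and $\hat x$. Then $\|PAw'\|\le\operatorname{dist}(Aw,\mathbb Rb)$.

On $\{\mathbf 1_S,\hat x\}^\perp$, the map $PA$ is distributed as the restriction of a Gaussian matrix, and it is independent of $A\mathbf 1_S$. Apply Lemma 3 with $J=S\cup T$. With probability at least $1/2$, independently of $A\mathbf 1_S$, all such $w$ satisfy
$$\sqrt m\|w'\|\le\ell^2\Theta_S(w).$$
If $\hat x\neq0$, it follows that
$$|\xi|\sqrt{m/\omega}=\|\xi\hat x\|_1\le\|w_T\|_1+\sqrt m\|w'\|\le2\ell^2\Theta_S(w).$$
In either case, $\sqrt m\|w\|\le\ell^2(1+2\sqrt\omega)\,\Theta_S(w)\le\frac12\omega^3\Theta_S(w)$. Hence $S$ is strongly admissible with probability at least $p/2$.

*Step 2: second moment.* Let $Y$ count the strongly admissible sets, and put $n'=n-|T|\ge n/2$. By Step 1, $\mathbb EY\ge\frac12\binom{n'}qp$.

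If $|S\cap S'|=j$, then (F3) shows that both sets are strongly admissible with probability at most
$$p^{2/(1+j/q)}\le p^2\,p^{-2j/q}\le p^2e^{j\ell/2}.$$
The last step uses $q\ell\ge44m\log\omega$. For a uniformly random pair of sets, $j$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial variable [16, Theorem 4], so
$$\mathbb EY^2\le\binom{n'}q^2p^2\Big(1+\frac q{n'}e^{\ell/2}\Big)^q\le\binom{n'}q^2p^2\exp\big(2me^{-\ell/2}\big).$$
By the Paley–Zygmund inequality, the event $\mathcal E=\{Y\ge\frac14\binom{n'}qp\}$ has probability at least $\frac1{16}\exp(-2me^{-\ell/2})$.

*Step 3: concentration.* Apply (F4) in the affine space of matrices with the given value of $A\hat x$, equipped with the Frobenius norm. Assumption 1 gives $e^{-\ell/2}\le\omega^{-25}$. Thus $A$ is within distance $\sqrt m\,\omega^{-10}$ of some $A'\in\mathcal E$, except with probability
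$$16\exp\big(2m\omega^{-25}-\tfrac14m\omega^{-20}\big)\le16\exp(-m\omega^{-21}).$$

Passing from $A'$ to $A$ leaves $b$ unchanged. It changes the left side of (11) by at most $m\omega^{-10}$, and $\Theta_S(w)$ by at most $\sqrt m\,\omega^{-10}\|w\|$. Every set that is strongly admissible for $A'$ is therefore admissible for $A$. By (10), the number of these sets is at least
$$\tfrac14\Big(\frac n{2m}\Big)^q\omega^{-11m}\ge(n/m)^k\omega^{-12m}.\qquad∎$$

The rest of the argument is deterministic. Replacing $(x,b,\gamma)$ by $(\tau x,\tau b,\tau^2\gamma)$, $\tau>0$, preserves local minimizers, their supports and their ratios. It also preserves $\gamma/\|b\|^2$. We may therefore assume $b=\bar b$. Define
$$U_S=\{x\in\mathcal X:\ \|x_{S^c}\|_1\le\rho,\ \|Ax-b\|\le\rho\}.$$

**Lemma 5.** Suppose that the conclusions of Lemma 2 hold and that $S$ is admissible.

(i) Every $x\in U_S$ satisfies
$$\|x-\mathbf 1_S\|^2\le\rho/2,\qquad R(x)^2\ge q+2\|x_{S^c}\|_1-\rho/2.$$

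(ii) Some $x^S\in U_S$ satisfies $Ax^S=b$ and $R(x^S)^2\le q+\rho/4$.

*Proof.* By (11), $\|A\mathbf 1_S-b\|\le\rho/12$.

(i) Write $h=x-\mathbf 1_S=\alpha\mathbf 1_S+w$ with $w\perp\mathbf 1_S$. We have $\|Ah\|\le2\rho$ and $Aw=Ah-\alpha(A\mathbf 1_S-b)-\alpha b$. Hence $\Theta_S(w)\le(3+|\alpha|)\rho$, and (12) gives
$$\sqrt m\|w\|\le\omega^3(3+|\alpha|)\rho.$$
Also $\|w\|_1\le\sqrt m\|w\|+\rho$, so Lemma 2(a) gives $\|Aw\|\le5\omega^{7/2}(3+|\alpha|)\rho$. It follows that
$$\tfrac12|\alpha|\sqrt{qm}\le\|\alpha A\mathbf 1_S\|\le\|Ah\|+\|Aw\|\le6\omega^{7/2}(3+|\alpha|)\rho.$$
Since $q\ge m/\omega$, we get $|\alpha|\le12\omega^{-5}(3+|\alpha|)$, and so $|\alpha|\le1$. The last two displays now yield
$$\sqrt m\|h\|\le|\alpha|\sqrt{qm}+\sqrt m\|w\|\le\omega^4\rho.$$
Thus $\|h\|^2\le\rho/\omega\le\rho/2$.

For the second claim, expanding $(R(x)-\|x\|)^2\ge0$ gives
$$R(x)^2\ge2\|x\|_1-\|x\|^2\ge2\big(q+\mathbf 1_S^\top h+\|x_{S^c}\|_1\big)-\big(q+2\,\mathbf 1_S^\top h+\|h\|^2\big).$$
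The right side equals $q+2\|x_{S^c}\|_1-\|h\|^2$.

(ii) By Lemma 2(c), there is $h\ge0$ with $Ah=b-A\mathbf 1_S$ and $\|h\|_1\le\rho/12$. Put $x^S=\mathbf 1_S+h$. Then $\|x^S\|^2\ge q$, so $R(x^S)^2\le(q+\rho/12)^2/q\le q+\rho/4$. ∎

**Theorem 3.** Under Assumption 1, with probability at least $1-17\exp(-m\omega^{-21})$,
$$N(k)\ge(n/m)^k\,\omega^{-13m}.$$
This holds simultaneously for both choices of $\mathcal X$, for model (1), and for model (2) with every
$$0<\gamma\le\omega^{-19}\|b\|^2/\sqrt m.\tag{13}$$

*Proof.* Work on the events of Lemmas 2 and 4, and let $S$ be admissible. By Lemma 5, $U_S$ is compact and does not contain $0$.

*Case 1: model (1).* Minimize $R$ over $U_S\cap\{Ax=b\}$. A minimizer $x$ has $R(x)^2\le q+\rho/4\le k$. Lemma 5(i) then gives $\|x_{S^c}\|_1<\rho/2$. The constraints added in the definition of $U_S$ are inactive at $x$, so $x$ is a local minimizer of (1).

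*Case 2: model (2).* Put $F_0=\gamma\sqrt{q+\rho/2}$. By (13) and $\|b\|^2=qm$, we have $F_0\le m^2\omega^{-19}\le\rho^2/64$. Together with Lemma 5(i), this shows that for $x\in\mathcal X$,
$$F(x)<F_0\ \Longrightarrow\ \|Ax-b\|<\rho,\quad R(x)^2<q+\rho/2,\quad\|x_{S^c}\|_1\notin[\rho/2,\rho].\tag{14}$$
Since $F(x^S)<F_0$, a minimizer $x$ of $F$ over $U_S$ is a local minimizer of (2). It satisfies $Ax\ne0$ and $R(x)^2\le k$.

In both cases, the support $\Lambda$ of $x$ has at most $m$ elements. Each index in $S\setminus\Lambda$ contributes $1$ to $\|x-\mathbf 1_S\|^2$, so $|S\setminus\Lambda|\le\rho$. By (3), the number of sets $S$ that can produce a given $\Lambda$ is at most
$$2^m\sum_{j\le\rho}\binom nj\le2^me^m(n/m)^\rho\le e^{3m}.\tag{15}$$
Dividing the count in Lemma 4 by $e^{3m}$ proves the theorem. ∎

### 3.3 Consequences

**Corollary 2.** Let $b$ and $\omega$ be as in Assumption 1. Suppose that $n/m\to\infty$, $\log\omega=o(\ell)$ and $\omega^{21}=o(m)$. Consider model (1), or model (2) under (13). With probability tending to one:

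(i) for fixed $\theta\in(0,1]$ and $k=\lfloor\theta m\rfloor$,
$$\log N(k)=k\ell+O(m\log\omega)=(1+o(1))\log\binom nk;$$

(ii) in model (1), all but a fraction $\omega^{-m}$ of the local minimizers satisfy $R(x)^2>m(1-19\log\omega/\ell)$.

*Proof.* Part (i) combines Theorems 2 and 3. For (ii), apply Theorem 2 at level $m-19m\log\omega/\ell$ and Theorem 3 at level $m$, and use $\ell\le\omega$. ∎

**Remark 2.** Take $\nu=0$, a signal $x^\natural\in\mathcal X$ with $s\ge(\log n)^{21}$ nonzero entries of comparable size, $s=o(n)$, and $m=\lceil3s\log(n/s)\rceil$. Then $L_1$ minimization recovers $x^\natural$ with high probability [9]. On the same data, (1) has $\binom nm^{1-o(1)}$ local minimizers that are worse than $x^\natural$.

**Remark 3.** For fixed $b$, a typical basic solution has ratio about $\sqrt{2m/\pi}$, because its direction is uniform. By Corollary 2(ii), a typical local minimizer has ratio about $\sqrt m$, which is worse. Moreover, Theorem 3 and Corollary 1(ii) give $N=\binom nm\ell^{-\Theta(m)}$ with high probability in the regime of Corollary 2. The error term in Corollary 2(i) therefore has the right order at $k=m$.

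Theorem 3 weakens when the signal is very sparse, because $\omega$ is then large. A separate argument covers such signals, with no condition on the sizes of their entries.

**Corollary 3.** Consider (1) with $b=Ax^\natural$, where $x^\natural\ne0$ is fixed and has $s$ nonzero entries. Let $51\,m\log\ell/\ell\le k\le m$. Then $N(k)\ge(n/m)^k\ell^{-14m}$ with probability at least
$$1-17\exp(-m\ell^{-21})-sm\ell^3/n.$$

*Proof.* We may assume $s\le n/2$. Delete the columns in $T$. The remaining matrix is independent of $b$, so Theorem 3 applies to it with zero signal and $\nu=b$. On the event used in that proof, the reduced problem has at least $2(n/m)^k\ell^{-14m}$ local minimizers with $R(x)^2\le k$.

Almost surely, each of them satisfies (5) strictly for the remaining columns, with $\lambda\perp b$. Lemma 2(b) for the reduced matrix gives $\exp(-1/(2\|\lambda\|^2))\le2m\ell^{5/2}/n$.

Given $b$ and the reduced matrix, each $a_i^\top\lambda$ with $i\in T$ is centered normal with variance at most $\|\lambda\|^2$. By Lemma 1(ii), restoring the deleted columns destroys a given local minimizer with probability at most $2sm\ell^{5/2}/n$. By Markov's inequality, more than half are destroyed with probability at most $sm\ell^3/n$. ∎

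## 4 Trapping of ADMM

The scheme of [1, 7] for model (2) is
$$\begin{aligned}x^{j+1}&\in\operatorname*{argmin}_{x\in\mathcal X}\ \gamma R(x)+\tfrac\beta2\|x-y^j+z^j/\beta\|^2,\\y^{j+1}&=\operatorname*{argmin}_y\ \tfrac12\|Ay-b\|^2+\tfrac\beta2\|x^{j+1}-y+z^j/\beta\|^2,\\z^{j+1}&=z^j+\beta(x^{j+1}-y^{j+1}).\end{aligned}$$
The convergence theorem in [1] assumes $\beta>2\|A\|^2$. Since the $x$-subproblem is solved globally, the iterates might be expected to jump out of poor wells. They cannot leave those constructed above.

**Theorem 4.** Let Assumption 1 hold. With probability at least $1-17\exp(-m\omega^{-21})$, for every $\gamma$ satisfying (13) there are at least $(n/m)^k\omega^{-13m}$ pairwise disjoint, relatively open sets $V\subset\mathcal X$ with the following properties.

(i) $V$ contains a local minimizer of (2), and $\|x_T\|_1\le\omega^{-8}\|x\|_1$ for all $x\in V$.

(ii) If $\beta>2\|A\|^2$, $y^0\in V$ and $z^0=A^\top(Ay^0-b)$, then $x^j\in V$ for all $j\ge1$.

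*Proof.* The scheme commutes with the rescaling used before Lemma 5, so let $b=\bar b$. For admissible $S$, put $V_S=\{x\in U_S:F(x)<F_0\}$. By (14), this set is relatively open. It contains the local minimizer found in Theorem 3. On $V_S$ we have $\|x_T\|_1<\rho/2$, and Lemma 5(i) gives $\|x\|_1\ge q/2$. Since $\rho/q\le\omega^{-8}$, this proves (i).

If $V_S$ meets $V_{S'}$, then $\|\mathbf 1_S-\mathbf 1_{S'}\|^2\le2\rho$, so $|S'\setminus S|\le\rho$. By (15) and Lemma 4, a greedy selection gives the stated number of disjoint sets.

For (ii), we rewrite the scheme as a proximal step, in the spirit of the envelope analysis of [18]. The $y$- and $z$-updates give $z^j=A^\top(Ay^j-b)$ for all $j$. Let $M=\beta I-A^\top A$ and $\|v\|_M^2=v^\top Mv$. Substitution shows that $x^{j+1}$ minimizes $F(x)+\frac12\|x-y^j\|_M^2$ over $\mathcal X$, and that
$$x^{j+1}-y^{j+1}=(\beta I+A^\top A)^{-1}A^\top A\,(x^{j+1}-y^j).$$
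The matrix on the right is a contraction that commutes with $M$. Setting $x^0=y^0$, we obtain
$$F(x^{j+1})+\tfrac12\|x^{j+1}-y^{j+1}\|_M^2\le F(x^{j+1})+\tfrac12\|x^{j+1}-y^j\|_M^2\le F(x^j)+\tfrac12\|x^j-y^j\|_M^2.$$
All these quantities are therefore less than $F_0\le\rho^2/64$. By Lemma 2(d), $M\succeq\frac n2I$, so
$$\|x^{j+1}-x^j\|_1\le\sqrt2\,\big(\|x^{j+1}-y^j\|_M+\|x^j-y^j\|_M\big)\le\rho/2.$$
The sequence $\|x^j_{S^c}\|_1$ starts below $\rho/2$ and moves by at most $\rho/2$ per step. By (14), it avoids $[\rho/2,\rho]$. Hence it stays below $\rho/2$, and $x^j\in V_S$ for all $j$. ∎

## 5 Conclusions

For Gaussian measurements, we computed the mean number of local minimizers of the constrained $L_1/L_2$ model exactly. For $m\ll n$, we showed that the typical number with effective sparsity at most $k$ is $\binom nk^{1+o(1)}$, and that the supports of local minimizers of the unconstrained model obey the same law. As many disjoint wells trap ADMM when $\beta>2\|A\|^2$, even on data from which $L_1$ minimization recovers the signal. A recovery guarantee for this scheme in that parameter range must therefore use the initial point.

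The constants are not optimized, and the high-probability bounds require $n/m$ to be large. For moderate $n/m$, and for signals covered by neither Theorem 3 nor Corollary 3, our lower bound concerns only the mean. The exact coefficient of the $m\log\log(n/m)$ term also remains open.
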